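# Size-Independent Competitive Ratios for Distributed Frequency Control in Linearized Power Systems, and a Square-Root Law for Rectangular Control Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms have been proposed as replacements for automatic generation control, but convergence results do not say how much performance they give up. This paper compares a peer-to-peer controller with a central operator who knows the model and all future loads. The quadratic cost combines frequency errors, interchange errors normalized by area size, dispatch errors, and ramping. The network is lossless and linearized, with bounded degree and a primary control loop of bounded gain. Every bus is controllable, with bounded device parameters, a smooth strongly convex cost, and no capacity limit. The delay per communication link is fixed.

We design a controller that needs only bounds on inertia, damping and turbine data. If messages follow the lines inside connected areas having at most $\nu$ tie lines each, its cost is within a factor $O(1+\nu^2)$ of the optimum, for every disturbance, horizon and number of buses. The factor is $O(1)$ for every partition if each area communicates over an expander. For $m\times b$ rectangular areas in a lattice, with $m\ge b$, it is $O(1+m^2/b^4)$. On a worst-case grid of this kind, no deterministic controller with the same message delays attains a smaller order. With sinusoidal flows, the controller makes secure optimal operating points locally exponentially stable when their linearizations meet the same conditions.

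## I. Introduction

Automatic generation control (AGC) restores the frequency of a power system and holds the net interchange of each control area at its schedule. Economic dispatch then redistributes the generation. As net loads become more volatile and controllable devices more numerous, it is attractive to perform both tasks at once by peer-to-peer communication.

Yang, Liu, Tang and Hill [1] gave such an algorithm, in which even the tie-line requirement is enforced without a control centre. They proved asymptotic stability for constant loads, first-order turbines and known inertias. They left open how to choose the communication graph for good transients, how to tune without area-wide information, and how to handle uncertain inertia [1, Remarks 6–8]. Behind these questions lies a more basic one. When the loads never settle, how much worse is peer-to-peer control than the best possible operation of the grid?

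Three types of earlier results bear on this question. The first concerns stability. Primal-dual and passivity-based designs cover inter-area constraints, high-order generation dynamics and delays [2]–[4]. Network-independent stability criteria appear in [5], and slow AGC is analysed on a general nonlinear model in [6]. These works do not compare a trajectory with the best one.

The second type measures transients. It includes $\mathcal H_2$ analyses [7], limitations of local feedback on regular networks [8], and tracking bounds in terms of the rate of change of the load [9], [10]. The constants in the tracking bounds depend on the network.

The third type is competitive analysis. Centralized controllers with a known model are compared with a clairvoyant optimum in [11], [12]. Near-optimality results for networks [13], [14] use uniform strong convexity, or uniform stabilizability and detectability, to make influence decay exponentially with distance. That mechanism is absent here. The phase angles are not penalized, their slowest mode tends to zero as the grid grows, and the dispatch couples all buses of an area.

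This paper answers the question for the linearized lossless model with all buses controllable and no capacity limits, under Assumptions 1–3 below. For a fixed link delay, the contributions are the following.

(i) We construct a controller whose cost on every disturbance is within a size-independent factor of the clairvoyant optimum. This holds for communication along internal lines if the areas are connected and have boundedly many tie lines. It holds for arbitrary areas if they communicate over expanders. To our knowledge, no such guarantee was known for distributed frequency control, even in one area. With unit gains, the algorithms of [1] and [15] lose a factor of order at least $n^4$ on a path of $n$ buses.

(ii) We determine the worst-case price of tie-line schedules when messages follow the lines. For two adjacent $m\times b$ rectangular areas, the best ratio of any deterministic controller is $\Theta(1+m^2/b^4)$ in the worst case over line strengths and admissible devices. It is therefore bounded exactly when the width is at least of the order of the square root of the length. With equal line strengths, the lower bound holds up to a factor $\log^2m$.

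(iii) The controller uses only bounds on the device parameters, and the turbines may have any order. One version has gains that do not depend on the network for the device models of [1]. The gain conditions, imposed on the linearization at a secure optimal operating point, also give local exponential stability with sinusoidal flows.

Section II states the model and the benchmark. Section III presents the algorithm and proves its optimality and stability properties. Section IV contains two analytical case studies, including the lower bound. Section V concludes.

*Notations:* We write $|\cdot|$ for the Euclidean and spectral norms, $X^{\mathsf H}$ for the conjugate transpose, and $X^\dagger$ for the pseudoinverse. For a horizon $t$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2[0,t]$. Transfer functions act causally on signals that vanish at negative times. With $\|X\|_\infty=\sup_{\operatorname{Re}s>0}|X(s)|$, a stable $X$ satisfies $\|Xf\|\le\|X\|_\infty\|f\|$ on every horizon.

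## II. Problem Formulation

Consider a connected lossless network with $n$ buses, partitioned into areas $\mathcal N_k$ of sizes $n_k$. Each bus meets at most $\Delta$ lines. Line $e$ has a synchronizing coefficient $B_e\in(0,1]$, so the weighted Laplacian $L$ satisfies $|L|\le2\Delta$. Let $\Pi$ be the orthogonal projection that replaces each entry of a vector by its area average.

All variables are deviations from an operating point with nominal frequency, scheduled interchanges and optimal dispatch. The system starts at rest and obeys

$$
\dot\theta=\omega,\qquad Y\omega=Gu-r-p,\qquad p=L\theta. \tag{1}
$$

Here $\theta,\omega,p$ are the bus angles, frequencies and net injections. The power command is $u$, and the uncontrollable net load $r$ is any locally square-integrable signal.

The transfer matrices $Y$ and $G$ are diagonal. We take $Y_i(s)=M_is+Y_i^0(s)$, where $M_i\ge0$ and $Y_i^0$ is real rational, proper and stable, with $Y_i^0(\infty)>0$ if $M_i=0$. Each $G_i$ is a real rational, proper, stable function, possibly multiplied by a dead time. Put $\beta=Y(0)$.

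*Assumption 1:* For all $i$ and $\operatorname{Re}s\ge0$,
$$
0<\delta\le\beta_i\le\bar\beta,\qquad |Y_i(s)-\beta_i|\le h|s|,\qquad |G_i(s)-1|\le h|s|.
$$

*Assumption 2:* Primary control is stable, in the sense that $\|(Y+L/s)^{-1}\|_\infty<\infty$. Moreover, $\|(Y+L/s)^{-1}G\|_\infty\le\Gamma$.

*Assumption 3:* The cost $C_i$ of bus $i$ is twice continuously differentiable, with $0<a\le C_i''\le1$ and $C_i'(0)=0$.

The value 1 in Assumption 3 is a choice of monetary unit. The condition $C_i'(0)=0$ is obtained by subtracting the initial area price, which does not change the dispatch.

We call $(\Delta,\delta,\bar\beta,h,\Gamma,a)$ the *data*. The relation $f\lesssim g$ means that $f\le cg$ for a constant $c$ depending only on the data.

*Remark 1:* In [1], a generator has $G_i=(1+T_is)^{-1}$ and $Y_i=M_is+D_i+G_i/R_i$, while a load has $G_i=1$ and $Y_i=D_i$. Then $\operatorname{Re}Y_i\ge D_i$ in the right half-plane, so Assumption 2 holds on every network with $\Gamma=1/\min_iD_i$. For this model, all the data are bounds on individual buses. In general, the assumptions require neither passivity nor minimum phase.

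Let $C(u)=\sum_iC_i(u_i)$. The optimal dispatch for the current load is

$$
u^*(t)=\arg\min\{C(u):\ \Pi u=\Pi r(t)\}. \tag{2}
$$

It is the unique feasible point at which $\nabla C$ is constant on each area. In particular, $a|u^*|^2\le\nabla C(u^*)^Tu^*=\nabla C(u^*)^Tr$, so $|u^*|\le|r|/a$.

A command is *admissible* if it is absolutely continuous, $u(0)=0$, and $\dot u$ is locally square integrable. Its cost on $[0,t]$ is

$$
J_t(u,r)=\|\omega\|^2+\|\Pi p\|^2+\|u-u^*\|^2+\|\dot u\|^2. \tag{3}
$$

Let $J_t^*(r)$ be the infimum of (3) over all admissible commands. This is the cost of an operator who knows the model and the entire future of $r$, and who has no communication delay. The *competitive ratio* of a controller is the least $\rho\in[1,\infty]$ such that its command satisfies

$$
J_t(u,r)\le\rho\,J_t^*(r)\qquad\text{for all } t \text{ and } r.
$$

*Remark 2:* If $e_k$ is the net interchange error of area $k$, then $|\Pi p|^2=\sum_ke_k^2/n_k$. The quantity $|u-u^*|^2$ is comparable to $C(u)-C(u^*)-\nabla C(u^*)^T(u-u^*)$, the excess operating cost when imbalances are settled at the area prices. Other fixed positive weights in (3) change only the constants below.

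## III. Distributed Competitive Frequency Regulation

### A. Distributed Control Algorithm

Each area has a connected undirected communication graph of hop diameter $d_k$. No link joins different areas, and a message takes time $\tau>0$ per link. The weighted Laplacian $L_c$ of the union of these graphs is scaled so that $|L_c|\le4$. Its least positive eigenvalue is $\lambda_c$, with $\lambda_c=\infty$ if there is none.

Define the polynomials
$$
\Psi_0(\lambda)=\lambda/4,\qquad \Psi_{j+1}=4\Psi_j(1-\Psi_j),\qquad \Phi_j=\Psi_j\prod_{i<j}(1-\Psi_i),
$$
and put $\tau_j=2^{j+1}\tau$. Given gains $\kappa,T>0$ and an integer $q\ge0$, the controller is

$$
\begin{aligned}
u&=v-\kappa w,\qquad v=\hat r+x,\\
T\dot w&=-w+\omega,\\
T\dot{\hat r}&=-\hat r+u-Ap,\\
\dot x(t)&=-\sum_{j=0}^{q}\frac1{2\tau_j}\,\Phi_j(L_c)\,\nabla C\big(v(t-\tau_j)\big).
\end{aligned}\tag{4}
$$

The operator $A$ selects one of two measurement modes.

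- In the *nodal mode*, $A=I$. Each bus measures its own net injection, as in [1].
- In the *area mode*, $(Ap)_i(t)=e_k(t-\tau d_k)/n_k$ for $i\in\mathcal N_k$. Only the tie lines are metered, and their time-stamped readings are relayed through the area.

The state $\hat r$ estimates the load to be served. The state $x$ records exchanges of power from buses with high marginal cost to buses with low marginal cost. The term $\kappa w$ is a frequency bias that absorbs the error caused by not knowing $Y$ and $G$.

Since $\deg\Phi_j=2^{j+1}-1$, the last equation respects the link delays. It can be evaluated from the signals $y_0=\nabla C(v)$ and $y_{l+1}(t)=L_cy_l(t-\tau)$. This takes $2^{q+1}-1$ signals per link and direction, hence a single signal when $q=0$. Because $Y^{-1}$ is proper and $\nabla C$ is Lipschitz, the closed loop is a globally Lipschitz retarded system. It has a unique solution, and its command is admissible.

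*Remark 3:* The ingredients of (4) have precedents. Imbalance estimates are used in [1], [3], [16], and the area mode resembles the consensus-plus-innovation scheme of [9]. Sum-preserving exchange of marginal costs is the method of [17]. Polynomial acceleration of consensus is used in [18], among others.

Write
$$
F=\frac1{1+Ts},\qquad \Lambda=\sum_{j=0}^q\frac{\Phi_j(L_c)}{2\tau_j},\qquad S=s(sI+\Lambda)^{-1}.
$$

**Lemma 1.** The matrix $\Lambda$ is positive semidefinite, and its kernel is the range of $\Pi$. Moreover,
$$
x=-(\Lambda/s+Q)\nabla C(v),\qquad \|Q\|_\infty\le\tfrac12,\qquad Q\Pi=0.
$$
If $q=0$, then $\Lambda=L_c/(16\tau)$. If $4^q\lambda_c\ge1$, then
$$
z^{\mathsf H}L_cz\le(112\tau)^2|\Lambda z|^2\qquad\text{for all } z. \tag{5}
$$

*Proof:* Write an eigenvalue of $L_c$ as $\lambda=4\sin^2\alpha$ with $0\le\alpha\le\pi/2$. Then $\Psi_j=\sin^2(2^j\alpha)$. Hence $\Phi_j\ge0$ and
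$$
\sum_{j\le q}\Phi_j=1-\prod_{j\le q}(1-\Psi_j)\le1.
$$
Also $\Phi_j(0)=0$ and $\Phi_0=\lambda/4$. Take
$$
Q=\sum_{j\le q}\Phi_j(L_c)\frac{e^{-s\tau_j}-1}{2\tau_js}.
$$
All claims except (5) now follow, using $|e^{-s\tau_j}-1|\le\tau_j|s|$.

For (5), let $\lambda\ge\lambda_c$. Since $\alpha\ge\sqrt\lambda/2$, we have $2^q\alpha\ge1/2$. Thus some $j\le q$ has $y=2^j\alpha\in[1/2,\pi/2]$. The double-angle formula and $\sin y\ge2y/\pi$ give
$$
\Phi_j(\lambda)=\frac{\sin^4y}{4^j\sin^2\alpha}\ge\frac{\sin^4y}{y^2}\ge\frac{y^2}7.
$$
The corresponding eigenvalue of $\Lambda$ is therefore at least $y\alpha/(28\tau)\ge\sqrt\lambda/(112\tau)$. ∎

In particular, $\|S\|_\infty\le1$. We also have $\|A\|_\infty\le1$, $\|F\|_\infty\le1$ and $\|sF\|_\infty\le1/T$.

### B. Optimality

Equation (4) conserves $\Pi x$. Thus $\Pi x=0$, which in absolute variables says that the area sums of $x$ equal the schedules.

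**Lemma 2.** For constant $r$, every steady state with $\Pi x=0$ has $\omega=0$, $\Pi p=0$ and $u=u^*$.

*Proof:* Constant angle differences give $\omega=\bar\omega\mathbf1$. By (4), $A(0)p+\kappa\omega=x$, and so $\Pi p+\kappa\bar\omega\mathbf1=0$. Since $\mathbf1^Tp=0$, we obtain $\bar\omega=0$ and $\Pi p=0$. Then $u=v=r+p$ is feasible for (2), and $\Lambda\nabla C(u)=0$ makes it optimal. ∎

Conversely, an optimal operating point gives a steady state with $w=0$, $x=A(0)p$ and $\hat r=u-x$.

We turn to time-varying loads. The next two lemmas treat the exchange mechanism and the physical network separately.

**Lemma 3.** Under Assumption 3,
$$
\|v-u^*\|\le\frac5a\|S(\hat r-u^*)\|,\qquad \|\dot v\|\le\frac5a\|\dot{\hat r}\|.
$$

*Proof:* Suppose that signals $e,\mu,\zeta$ satisfy
$$
e+(\Lambda/s+Q)\mu=\zeta,\qquad \mu_i(t)=c_i(t)e_i(t),\quad c_i(t)\in[a,1].
$$
Put $y=S\zeta$, so that $\zeta=y+(\Lambda/s)y$. Then
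$$
e+Q\mu-y=-(\Lambda/s)(\mu-y).
$$
For any signal $f$, $\langle f,(\Lambda/s)f\rangle=\frac12|\Lambda^{1/2}\int_0^tf|^2\ge0$. Pairing the last display with $\mu-y$ therefore gives
$$
\langle\mu,e+Q\mu\rangle\le\langle y,\mu+e+Q\mu\rangle\le\tfrac52\|y\|\|e\|.
$$
Since $\|\mu\|^2\le\langle\mu,e\rangle$, the left side is at least $\frac12\langle\mu,e\rangle\ge\frac a2\|e\|^2$. Hence $\|e\|\le(5/a)\|S\zeta\|$.

For the first claim, take $e=v-u^*$, $\mu=\nabla C(v)-\nabla C(u^*)$ and $\zeta=\hat r-u^*$. This is allowed because $\Lambda$ and $Q$ annihilate $\nabla C(u^*)$. For the second, take $e=\dot v$, $\mu=\frac{d}{dt}\nabla C(v)$ and $\zeta=\dot{\hat r}$. ∎

**Lemma 4.** Under Assumption 1, if $(\beta+\kappa F+L/s)f=\varphi$, then
$$
\delta\|f\|\le\|\varphi\|,\qquad \kappa\|Ff\|\le\|\varphi\|,\qquad \|(L/s)f\|\le(2+\bar\beta/\delta)\|\varphi\|.
$$

*Proof:* Fix $s$ with $\operatorname{Re}s>0$. The numbers $z^{\mathsf H}\beta z$, $\kappa F(s)|z|^2$ and $z^{\mathsf H}Lz/s$ lie in one closed quadrant. The modulus of their sum is at least that of each term. Consequently,
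$$
|(\beta+\kappa F(s)+L/s)^{-1}|\le1/\max\{\delta,\kappa|F(s)|\}.
$$
This proves the first two bounds. The third follows from the equation for $f$. ∎

The topology enters our estimate through two numbers:

$$
\varepsilon=\big\|S(I-A)L(\kappa sI+L)^{-1}\big\|_\infty,\qquad
\sigma=\begin{cases}|\Lambda^\dagger L|&\text{in the nodal mode},\\0&\text{in the area mode}.\end{cases}
$$

Note that $\varepsilon=0$ in the nodal mode.

**Theorem 1.** Suppose Assumptions 1–3 hold. There are $\kappa_0,T_0\ge1$ and $\varepsilon_0>0$, depending only on the data, with the following property. If
$$
\kappa\ge\kappa_0,\qquad T=T_0\kappa,\qquad \varepsilon\le\varepsilon_0, \tag{6}
$$
then controller (4) on system (1) has competitive ratio $\rho\lesssim(\kappa+\sigma)^2$.

*Proof:* Fix a horizon, a disturbance, and any admissible command $u^o$. Let $\omega^o,p^o$ be its response, and put $\mathcal J=J_t(u^o,r)^{1/2}$. A tilde denotes the closed-loop signal minus the comparison signal. Let $\kappa,T_0\ge1$ and $T=T_0\kappa$. The implicit constants in Steps 1–3 do not depend on $\kappa$ or $T_0$.

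*Step 1: Eliminating the disturbance.* Subtracting the two copies of (1) gives
$$
\beta\tilde\omega+\tilde p=\tilde u-\xi,\qquad \xi:=(Y-\beta)\tilde\omega+(I-G)\tilde u. \tag{7}
$$
Also $\tilde\omega=(Y+L/s)^{-1}G\tilde u$. Assumptions 1 and 2 imply
$$
\|\xi\|\le h(1+\Gamma)\|\dot{\tilde u}\|. \tag{8}
$$
Define $\varphi=\tilde u+\kappa F\tilde\omega-\xi$. By (7), $(\beta+\kappa F+L/s)\tilde\omega=\varphi$. Lemma 4 yields
$$
\|\tilde\omega\|+\kappa\|F\tilde\omega\|+\|\tilde p\|\lesssim\|\varphi\|,\qquad
\|\tilde u\|\lesssim\|\varphi\|+\|\xi\|. \tag{9}
$$

*Step 2: Ramping.* From (4),
$$
\hat r=Fu^o-FAp^o+F(\tilde u-A\tilde p). \tag{10}
$$
Since $\dot p^o=L\omega^o$, it follows that
$$
\|\dot{\hat r}\|\le(1+2\Delta)\mathcal J+(\|\tilde u\|+\|\tilde p\|)/T.
$$
Lemma 3 gives $\|\dot u\|\le(5/a)\|\dot{\hat r}\|+\|\omega\|/T_0$. Together with (8) and (9), these bounds give
$$
\|\dot{\tilde u}\|\lesssim\mathcal J+(\|\varphi\|+\|\dot{\tilde u}\|)/T_0.
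$$
All norms are finite. Once $T_0$ exceeds a constant determined by the data, we obtain
$$
\|\dot{\tilde u}\|+\|\xi\|\lesssim\mathcal J+\|\varphi\|/T_0. \tag{11}
$$

*Step 3: Tracking.* By (7) and (10),
$$
\hat r-u^*=(Fu^o-u^*)-FAp^o+F(\beta\tilde\omega+\xi)+F(I-A)\tilde p.
$$
We apply $S$ and bound the four terms in turn.

Since $1-F=TsF$, the first contributes at most $(T+1)\mathcal J$.

The second contributes at most $(1+\sigma)\mathcal J$. In the area mode, this follows from $\|Ap^o\|\le\|\Pi p^o\|$. In the nodal mode, it follows from
$$
Sp^o=\Pi p^o+\Lambda(sI+\Lambda)^{-1}\Lambda^\dagger L\omega^o
$$
and $\|\Lambda(sI+\Lambda)^{-1}\|_\infty\le1$.

By Lemma 4, the third contributes at most $\bar\beta\|\varphi\|/\kappa+\|\xi\|$.

For the fourth, $s\tilde p=L\tilde\omega$ implies
$$
\tilde p=L(\kappa sI+L)^{-1}(\kappa\tilde\omega+\tilde p).
$$
Its contribution is thus at most $\varepsilon\|F(\kappa\tilde\omega+\tilde p)\|\lesssim\varepsilon\|\varphi\|$, by (9).

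Lemma 3 converts these four bounds into a bound on $\|v-u^*\|$. Finally,
$$
\varphi=(v-u^*)+(u^*-u^o)-\kappa F\omega^o-\xi.
$$
Using (11) and $T\ge\kappa\ge1$, we arrive at
$$
\|\varphi\|\lesssim\big(\kappa^{-1}+T_0^{-1}+\varepsilon\big)\|\varphi\|+(T+\sigma)\mathcal J. \tag{12}
$$

*Step 4: Closing the loop.* Fix $\kappa_0,T_0$ large and $\varepsilon_0$ small, so that (11) holds and, under (6), the full coefficient of $\|\varphi\|$ on the right of (12) is at most $1/2$. Then $\|\varphi\|\lesssim(\kappa+\sigma)\mathcal J$. By (9) and (11), the same bound holds for $\tilde\omega$, $\tilde p$, $\tilde u$ and $\dot{\tilde u}$. Hence $J_t(u,r)\lesssim(\kappa+\sigma)^2\mathcal J^2$. Taking the infimum over $u^o$ completes the proof. ∎

We now evaluate this bound. *Line communication* means that each area is connected by its internal lines, and that these lines, each with weight $2/\Delta$, are the communication links.

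**Theorem 2.** Consider system (1) under Assumptions 1–3, and controller (4) with $T=T_0\kappa$.

In the nodal mode with $q=0$ and $\kappa=\kappa_0$:

(i) If there is one area and $L_c=2L/\Delta$, then $\rho\lesssim(1+\tau)^2$.

(ii) For every network and every partition, $\rho\lesssim(1+\tau/\lambda_c)^2$.

In the area mode with line communication and $4^q\lambda_c\ge1$, there is a constant $c_1$, depending only on the data, for which the following hold.

(iii) If each area has at most $\nu$ tie lines, then $\kappa=c_1(1+\tau+\tau\nu)$ gives
$$
\rho\lesssim(1+\tau+\tau\nu)^2.
$$

(iv) Suppose the network is a subgraph of the square lattice, and each area is an $m_k\times b_k$ rectangle with all its internal lines, where $m_k\ge b_k$. Put $\chi=\max_km_k/b_k^2$. Then $\kappa=c_1(1+\tau+\tau\chi)$ gives
$$
\rho\lesssim(1+\tau+\tau\chi)^2.
$$

Condition (6) holds in all four cases.

*Proof:* In (i) and (ii), $\varepsilon=0$ and $\sigma=16\tau|L_c^\dagger L|$. This is at most $8\tau\Delta$ and $32\tau\Delta/\lambda_c$, respectively, so Theorem 1 applies.

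For (iii) and (iv), we must bound $\varepsilon$. Fix $s$ with $\operatorname{Re}s>0$ and a unit vector $y\in\mathbb C^n$. Put
$$
z=[S(s)(I-A(s))]^{\mathsf H}y,\qquad \eta=1/(\kappa|s|).
$$
For $\lambda\ge0$, we have $\lambda^2/|\kappa\bar s+\lambda|^2\le2\eta\lambda/(1+\eta\lambda)$. Diagonalizing $L$ gives
$$
|L(\kappa\bar sI+L)^{-1}z|^2\le2\mathcal E,\qquad
\mathcal E:=\min_g\big(|z-g|^2+\eta\,g^{\mathsf H}Lg\big). \tag{13}
$$
Thus $\varepsilon^2\le2\sup_{s,y}\mathcal E$.

A subscript $k$ denotes restriction to area $k$. Split $z_k=\bar z_k+z_k^\perp$ into its constant and zero-sum parts. Let $\nabla z_k$ list the differences of $z$ across the internal lines of the area.

On area $k$, the matrix $S(I-A)$ acts as $1-e^{-s\tau d_k}$ on constants and as $S$ on zero-sum vectors. In particular, $|\Lambda z_k|\le|s||y_k|$. With (5), this gives
$$
\begin{gathered}
|\bar z_k|\le\min\{2,\tau d_k|s|\}\,|y_k|,\qquad |z_k^\perp|\le|y_k|,\\
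|\nabla z_k|\lesssim\min\{1,\tau|s|\}\,|y_k|.
\end{gathered}\tag{14}
$$

*Proof of (iii).* A zero-sum vector $f$ on a connected graph satisfies
$$
|f_i|^2\le2|f||\nabla f|. \tag{15}
$$
To see this for real $f$ with $f_i>0$, follow a simple path from $i$ to a nonpositive entry. Telescope the square of the positive part of $f$ along the path, and apply the Cauchy–Schwarz inequality. Negative entries are symmetric, and the complex case follows by treating real and imaginary parts.

Take $g=z$ in (13). Each tie line $(i,j)$ contributes at most $2|z_i|^2+2|z_j|^2$ to $z^{\mathsf H}Lz$. By (15),
$$
\mathcal E\lesssim\eta\sum_k\Big(|\nabla z_k|^2+\nu|\bar z_k|^2/n_k+\nu|z_k^\perp||\nabla z_k|\Big).
$$
Now use (14), $d_k<n_k$, and $\min\{1,\alpha\}^2\le\alpha$. They give $\mathcal E\lesssim(1+\nu)\tau/\kappa$. A sufficiently large $c_1$ ensures (6).

*Proof of (iv).* On a path of $l$ buses, telescoping from an entry of least modulus shows that any vector satisfies $|f_i|^2\le|f|^2/l+2|f||\nabla f|$. Apply this on all paths of the rectangle perpendicular to a given row or column. By Cauchy–Schwarz, the sum of $|z_i|^2$ over that row or column is at most
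$$
\Theta_k=|z_k|^2/b_k+2|z_k||\nabla z_k|.
$$
Let $\ell_i$ be the distance of bus $i$ from the rim of its rectangle. Each level set of $\ell$ lies in two rows and two columns, and tie lines meet only buses with $\ell_i=0$.

We claim that
$$
\mathcal E\lesssim\sum_k\big(\eta|\nabla z_k|^2+\sqrt\eta\,\Theta_k\big). \tag{16}
$$
If $\eta\le1$, this follows by taking $g=z$. If $\eta>1$, take $g_i=\min\{1,\ell_i/\sqrt\eta\}z_i$. Then the tie lines contribute nothing. On an internal line with $\ell_i\le\ell_j$,
$$
|g_i-g_j|\le|z_i-z_j|+\eta^{-1/2}|z_i|\,\mathbf 1_{\{\ell_i<\sqrt\eta\}}.
$$
Moreover, $g$ differs from $z$ only where $\ell_i<\sqrt\eta$. That region has at most $2\sqrt\eta$ levels, so its sum of $|z_i|^2$ in area $k$ is at most $8\sqrt\eta\,\Theta_k$. This proves (16).

The least positive eigenvalue of the unit-weight Laplacian of a rectangle with $m_k>1$ is $4\sin^2(\pi/(2m_k))\ge4/m_k^2$. Hence $|z_k^\perp|\le m_k|\nabla z_k|/2$. Since $d_k\le2m_k$, (14) implies
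$$
|z_k|\lesssim\min\{1,\tau m_k|s|\}\,|y_k|.
$$
Substitute this and (14) into (16), and use $\min\{1,\alpha\}\le\sqrt\alpha$. The result is
$$
\mathcal E\lesssim\tau/\kappa+\sqrt{\tau/\kappa}+\sqrt{\tau\chi/\kappa}.
$$
Again, a sufficiently large $c_1$ ensures (6). Theorem 1 finishes both cases. ∎

*Remark 4:* Bounded-degree graphs with $\lambda_c$ bounded away from zero exist in every size [19]. Part (ii) therefore answers the topology question of [1] up to a constant factor for the cost (3): an expander inside each area is near-optimal for every grid and partition. For the devices of Remark 1, a new bus that respects the data needs no change of $\kappa$ or $T$ elsewhere.

*Remark 5:* The area mode needs more information. Each bus must know $n_k$ and $d_k$, the depth $q$ depends on $\lambda_c$, and the gain depends on a bound for $\nu$ or $\chi$. Neither mode uses exact inertias, damping coefficients or turbine models. The constants have not been optimized.

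### C. Stability

Now let the line flows be sinusoidal in the angle differences, as in [1]. Call an operating point *secure* if all line angles lie in $(-\pi/2,\pi/2)$. Its linearization has the form (1), with $B_e$ equal to the peak flow of line $e$ times the cosine of its angle.

**Theorem 3.** Consider a secure optimal operating point of the sinusoidal model under constant loads. Suppose its linearization, the costs and the gains satisfy Assumptions 1–3 and (6). Then the corresponding steady state of (4) is locally exponentially stable within the set $\Pi x=0$, up to a common rotation of the angles.

*Proof:* Move the origin to this steady state. Equations (4) keep their form, because $\Phi_j(L_c)$ annihilates the equilibrium marginal costs. Use minimal realizations of the rational device blocks, take the angles modulo rotation, and restrict $x$ to $\ker\Pi$. The closed loop is then a continuously differentiable retarded differential equation.

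An equilibrium of such an equation is locally exponentially stable if its linearization has no nonzero solution $e^{st}X$ with $\operatorname{Re}s\ge0$ [20]. Here the linearization is (1), (4) with $r=0$ and costs $C_i''(0)u_i^2/2$.

If $s=0$, Lemma 2 applied to the real and imaginary parts gives $u=\omega=p=0$.

If $s\ne0$, repeat the proof of Theorem 1 with $u^o=u^*=0$. Replace each signal by its complex amplitude, each transfer function by its value at $s$, and the inner product by $\operatorname{Re}f^{\mathsf H}g$. The transfer-function bounds hold at $s$, by continuity if $s$ is imaginary. In particular, Assumption 2 makes $Y(s)+L/s$ invertible. The remaining inequalities, in Lemma 3, hold because $C_i''(0)\in[a,1]$ and $\operatorname{Re}(f^{\mathsf H}\Lambda f/s)\ge0$. Since $\mathcal J=0$, Step 4 again gives $u=\omega=p=0$.

In both cases, (4) gives $w=\hat r=x=0$. The angle differences vanish because the network is connected, and the internal device amplitudes vanish because their realizations are stable. Thus $X=0$. ∎

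## IV. Case Studies

Both studies are analytical. The first shows that parts (iii) and (iv) of Theorem 2 have the correct worst-case order. The second shows that convergent controllers need not have a size-independent ratio.

### A. Two Adjacent Areas

Take an $m\times2b$ lattice, where $m\ge8$ is a multiple of four and $1\le b\le m$. It has $m$ columns of $2b$ buses. The upper and lower $b$ rows form the two areas. Vertical lines have coefficient 1, and horizontal lines have coefficient $\gamma\in(0,1]$. Let
$$
Y_i=1,\qquad G_i=e^{-s},\qquad C_i(u_i)=u_i^2/2,\qquad \tau=1.
$$
Assumptions 1–3 hold with $\Delta=4$ and all other data equal to 1, and $u^*=\Pi r$.

Call a deterministic controller *line-limited* if $u_i(t)$ is a function of the records of each bus $j$ up to time $t-\operatorname{dist}(i,j)$, where distance is measured in the whole lattice. The record of a bus consists of its frequency, its load and its incident line flows. Such a controller may be nonlinear and time-varying, know the model, and exchange unlimited data across area borders. The controller of Theorem 2(iv) is line-limited.

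**Theorem 4.** There is an absolute constant $c>0$ such that every line-limited controller on this grid satisfies
$$
\rho\ge c\,\frac{m^2}{b^4}\quad\text{if }\gamma=m^{-2},\qquad\qquad
\rho\ge c\,\frac{m^2}{b^4\log^2m}\quad\text{if }\gamma=1.
$$
Hence the best line-limited ratio is $\Theta(1+m^2/b^4)$ for $\gamma=m^{-2}$. For $\gamma=1$, it is within a factor $O(\log^2m)$ of that order.

*Proof:* We ramp the loads in the right half of the grid. A small additional disturbance prevents the left quarter from detecting the ramp through the power lines before any message arrives.

Take $K=1$ if $\gamma=m^{-2}$, and $K=1+\lceil6\ln m\rceil$ if $\gamma=1$. In both cases,
$$
\gamma(2\gamma)^{K-1}/(K-1)!\le m^{-2}, \tag{17}
$$
where the second case uses $j!\ge(j/e)^j$. Put $N=\lfloor m/(4K)\rfloor$. If $N=0$, the claim follows from $\rho\ge1$. Otherwise $N\ge m/(8K)$, and it suffices to prove $\rho\ge c'N^2/b^4$ with an absolute $c'>0$.

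Assume $\rho<\infty$. The controller must then output zero when $r=0$. Thus any bus whose available records all vanish outputs zero.

*Step 1: The disturbance.* Use the horizon $N$, and let $r=r^0+r^1$. In columns greater than $m/2$, let $r_i^0(t)=t/N$ in the upper area and $-t/N$ in the lower area. Elsewhere let $r^0=0$.

Put $l_j=m/2-jK$ for $0\le j\le N$, so that $l_N\ge m/4$. Write $\theta_l$ for the angles in column $l$. During $(j-1,j]$, the signal $r^1$ is supported on column $l_j$ and equals $\gamma\theta_{l_j+1}$ there. The applied command $u(t-1)$ is already determined on this interval, so this rule defines $r^1$ through a linear differential equation. Since the controller is deterministic, the resulting fixed signal $r$ reproduces the same trajectory.

We claim that, on $[0,j]$,
$$
\theta=0\ \text{in columns}\le l_j,\qquad u=0\ \text{in columns}<l_j. \tag{18}
$$
This is trivial for $j=0$. Suppose it holds for all earlier indices. During $(j-1,j]$, the applied command vanishes in columns up to $l_j$, and $r^1$ cancels the coupling from column $l_j+1$. These columns obey a homogeneous linear equation with zero initial state, which proves the first assertion. All records in columns less than $l_j$ therefore vanish on $[0,j]$.

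A bus in column $l<l_j$ sees column $l+i$, for $i\ge1$, only up to time $j-i$. If $i<j$, then $l+i<l_{j-i}$, so that record also vanishes. If $i\ge j$, nothing has been seen. This proves (18).

*Step 2: The correction is small.* Let $J=J_N(u,r)$. Every angle is bounded by $\sqrt{NJ}$ on $[0,N]$. During $(j-1,j]$, a column with $l_j<l<l_{j-1}$ starts from zero and has no applied command or disturbance. Thus
$$
\dot\theta_l=-(L_v+2\gamma I)\theta_l+\gamma(\theta_{l-1}+\theta_{l+1}),
$$
where $L_v$ is the Laplacian of one column. The semigroup generated by $-(L_v+2\gamma I)$ is a contraction in the maximum norm.

Let $\alpha_i(t)$ be the largest absolute angle in columns up to $l_{j-1}-i$. Variation of constants gives
$$
\alpha_i(t)\le2\gamma\int_{j-1}^t\alpha_{i-1}(t')\,dt',\qquad 1\le i\le K-1.
$$
Since $l_j+1=l_{j-1}-(K-1)$, iteration and (17) bound every entry of $r^1$ by $m^{-2}\sqrt{NJ}$. Hence
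$$
\|r^1\|^2\le2bN^2m^{-4}J\le J. \tag{19}
$$

*Step 3: The controller's cost.* By (18), $u=0$ in the columns less than $m/4$. These contain at least $bm/4$ buses. Every entry of $\Pi r^0$ has modulus $t/(2N)$. The dispatch term of (3) therefore gives
$$
\sqrt J\ge\sqrt{bmN/48}-\|r^1\|.
$$
With (19), this yields
$$
J\ge bmN/192. \tag{20}
$$

*Step 4: The clairvoyant cost.* Choose $u^o=\Pi r^0$, and first apply $r^0$ alone. We have $\|\dot u^o\|^2\le\|\dot r^0\|^2=bm/N$.

All signals are odd under the reflection that swaps the areas. On odd vectors, $L$ has eigenvalues at least $4\sin^2(\pi/(4b))\ge b^{-2}$. Thus
$$
\|\omega^o\|=\|(sI+L)^{-1}(G\dot u^o-\dot r^0)\|\le2b^2\|\dot r^0\|.
$$
Also, $\Pi p^o=(G-I)u^o-\Pi\omega^o$ has norm at most $3b^2\|\dot r^0\|$. The dispatch error is zero, so $J_N(u^o,r^0)\le14b^5m/N$.

Adding $r^1$ changes $\omega^o$, $p^o$ and $u^*$ by $-s(sI+L)^{-1}r^1$, $-L(sI+L)^{-1}r^1$ and $\Pi r^1$. Each change has norm at most $\|r^1\|$. By (19), (20) and $N\le m$,
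$$
J_N^*(r)\le\frac{28b^5m}N+6\|r^1\|^2\le\Big(\frac{5376\,b^4}{N^2}+\frac{12bN^2}{m^4}\Big)J\le\frac{5388\,b^4}{N^2}J.
$$
This proves the lower bounds. The upper bound is Theorem 2(iv). ∎

*Remark 6:* For $b=1$, each area has $\nu=m$ tie lines, so the order $\nu^2$ in Theorem 2(iii) cannot be improved in general. If the same grid is operated as one area, Theorem 2(i) gives a bounded ratio. The loss is therefore caused by the interchange schedule. Informally, an imbalance leaks across an area in time of order $b^2$, while news of it needs time of order $m$ to travel along the area.

### B. Comparison With Existing Controllers

Take one area of load buses with $Y_i=G_i=1$ and $C_i=u_i^2/2$. Let $L_c=L$, with no communication delay. Apply a sinusoidal disturbance along an eigenvector of $L$ with eigenvalue $\lambda>0$. Then $u^*=0$. The command $u^o=0$ incurs only the frequency error $\omega^o=-sr/(s+\lambda)$.

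Distributed averaging integral control [15] with unit gains is $\dot u=-\omega-L_cu$. On this mode,
$$
u=\frac{sr}{(s+\lambda)^2+s}.
$$

For the single-area controller of [1, Remark 10], take $\alpha_i=K_i=1$ and $a_i=-1$. Eliminating its auxiliary variables gives
$$
\Big(s+1+\frac s{s+\lambda}-\frac s{s^2+2s+\lambda^2}\Big)u
=\Big(\frac s{s+\lambda}+\frac s{s^2+2s+\lambda^2}\Big)r.
$$
Both transfer functions are stable. For the second, the bracket on the left has real part at least $1/2$ in the closed right half-plane.

As $s\to0$, the amplitude ratio $|u|/|\omega^o|$ tends to $1/\lambda$ for the first controller and to $1+1/\lambda$ for the second. Let the horizon tend to infinity, and then let the frequency tend to zero. Both controllers then have $\rho\ge\lambda^{-2}$.

On a path of $n$ buses with unit lines, there is a positive eigenvalue $\lambda\le\pi^2/n^2$, so $\rho\ge n^4/\pi^4$. On the same path, controller (4) has a ratio independent of $n$ by Theorem 2(i), with one signal per link and any fixed positive delay.

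## V. Conclusion

Under Assumptions 1–3 and a fixed link delay, peer-to-peer frequency control can match a clairvoyant central operator within a factor independent of the size of a linearized grid. It suffices to have boundedly many tie lines per connected area, sufficiently wide rectangular areas, or expander communication. When messages must follow the lines, interchange schedules can force an unbounded loss, and its worst-case order has been determined for rectangular areas and in terms of the number of tie lines. The performance bounds assume lossless linear flows, a controllable unit at every bus, and no capacity limits. For sinusoidal flows we have proved local exponential stability, but no competitive bound.
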